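\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ZzZ}{\overline{\mathbb Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Tight Bounds on the Fragmentation of\\ Parametric Integer Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parametric interval analysis describes program invariants as piecewise affine functions of $k$ integer parameters. Its cost is governed by the \emph{fragmentation}, the number of convex regions into which the parameter space must be cut. We determine how large this number can be.

Counter systems are the integer equation systems which arise when program variables are only compared, copied, and shifted by constants or parameters. For every fixed $k$, the worst-case fragmentation of a counter system of size $n$, with constants in unary, is $\Theta(n^{k^2})$. On these systems, parametric strategy iteration can be implemented to run in time $n^{k^2+O(k)}$, which is optimal up to the linear term in the exponent. For arbitrary systems, with $n$ at least a constant multiple of $k$, the worst case is $2^{\Theta(kn)}$.

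The lower bound $n^{k^2}$ rests on a loop-free counter program of size $O(n)$ which recovers all $k^2\log_2 n$ bits of a typical setting of $k$ parameters of magnitude $n^k$. It also limits analyzers which do not construct regions. Under the randomized Strong Exponential Time Hypothesis, one cannot decide in time $O(n^{k^2-\varepsilon})$ whether the least solution of a counter system depends on a given parameter.
\end{abstract}

\section{Introduction}\label{s:intro}

When the objective of a linear program depends affinely on parameters, its optimal value is a convex or concave piecewise affine function. Each affine piece then occupies one convex region, and counting regions amounts to counting pieces. Program invariants lack this convexity, since the same affine bound may apply in many scattered regions. An analysis which reports the modes of a program, or the sensitivity of its variables to the parameters, must cope with all of them.

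Gawlitza, Schwarz and Seidl \cite{GSS14} introduced \emph{parametric strategy iteration} (PSI) for such analyses. It computes the least solution of a system of integer equations for all parameter settings at once, and stores the result in \emph{region trees}. For a fixed number $k$ of parameters, its running time is polynomial in the input size and in the numbers of strategies and inequalities that it happens to meet. In terms of the input alone, their bound on the number of regions is doubly exponential. Their lower bound is an exponential example with one parameter and exponentially large constants. In their experiments, each further parameter made the analysis markedly slower. This leaves open what a parameter really costs, and whether the cost is due to the algorithm, to the data structure, or to the problem.

We answer these questions for the worst case. Our main concern is with \emph{counter systems}, which describe the interval analysis of programs that copy and compare variables and add constants or parameters to them. We measure constants in unary, so that large numbers cannot be blamed for the complexity. In a counter system of size $n$, each unknown has only $O(n^{k+1})$ different affine pieces. One might therefore expect $n^{O(k)}$ regions. This is far from the truth.

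\begin{example}\label{e:intro}\rm
Consider the following program, where the products abbreviate repeated additions:
\[
x = 7\p_1-5\p_2;\quad y=10\p_1-7\p_2;\quad
{\bf if}\;(x=-6 \;{\bf and}\; y=9)\;\;{\sf alarm}();
\]
No number in it exceeds $10$, and yet the alarm is raised precisely for the setting $(87,123)$. With numbers of order $n$, two guards of this kind can single out a typical point with coordinates of order $n^2$. There are of the order of $n^4$ such points. A program of size $n$ has no room for all the guards. It could, however, try to \emph{compute} the two guards which fit the current setting. \qed
\end{example}

We show that this computation is possible, in every fixed dimension and with only a constant factor of overhead.

We start with upper bounds for arbitrary systems. They are expressed in terms of the \emph{gain} $G$ and the \emph{offset} $C$, which bound the parameter coefficients and the constant terms obtained by unfolding the equations without cycles. For fixed $k$, the fragmentation is $O(G^{k(k-1)}C^k)$, and thus $O(n^{k^2})$ for counter systems (Section~\ref{s:upper}). If emptiness of regions is decided over the integers, the latter bound also holds for all intermediate trees of PSI, which then can be implemented in time $n^{k^2+O(k)}$ (Section~\ref{s:psi}).

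Our main result is that these bounds on the fragmentation are attained up to factors depending only on $k$. This holds for counter systems, and for all sufficiently large $G\le C$ (Section~\ref{s:decode}). The proof uses a multidimensional continued fraction algorithm which touches the parameters only through additions and sign tests.

When $k$ may grow up to a small constant fraction of $n$, the worst case is $(n/k)^{\Theta(k^2)}$ for counter systems and $2^{\Theta(kn)}$ in general (Section~\ref{s:many}). Finally, we turn to program analysis. For fixed $k$, sensitivity of counter systems can be decided in time $n^{k^2+O(1)}$, by means of a recent polynomial algorithm for mean-payoff games. Under the randomized Strong Exponential Time Hypothesis, the exponent cannot be less than $k^2$. Under the same hypothesis, there is no output-sensitive algorithm which avoids this exponent (Section~\ref{s:analysis}).

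\section{Basic Concepts}\label{s:basics}

We use the setting of \cite{GSS14}. Let $\ZzZ=\ZZ\cup\{-\infty,\infty\}$. A \emph{system} $\E$ has one equation $\x=e_\x$ for each of finitely many unknowns $\x$, with expressions
\[
e ::= a \mid \pm\p_j \mid \x \mid e\vee e\mid e\wedge e\mid e+e\mid e\,;e\mid c\cdot e .
\]
Here $a\in\ZzZ$, $c\in\mathbb N$, and $\p_1,\ldots,\p_k$ are the parameters, $k\ge1$. The operators $\vee$ and $\wedge$ are maximum and minimum. The \emph{test} $u\,;v$ equals $v$ if $u\ge0$, and $-\infty$ otherwise. A sum or multiple involving $-\infty$ is $-\infty$, and $0\cdot\infty=0$. Since $0\cdot e=(e+\infty);0$, we assume $c\ge1$. In \cite{GSS14}, maxima occur only at the top of right-hand sides. Auxiliary unknowns establish this format at linear cost.

All operators are monotonic. Hence, for each \emph{setting} $\pi\in\ZZ^k$ of the parameters, $\E$ has a least solution, which we denote by $\xi^*_\pi$.

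The \emph{length} of $\E$ is its number of symbols. Its \emph{size} is the length plus the sum of the absolute values of all occurrences of finite constants. We call $\E$ a \emph{counter system} if its right-hand sides are generated by
\[
e ::= a\mid\pm\p_j\mid\x\mid e\vee e\mid e\wedge e\mid e+a\mid e+(\pm\p_j)\mid e\,;e\mid (e+e)\,;e .
\]
Thus, two arbitrary expressions may be added only in order to test the sign of their sum.

A subset of $\ZZ^k$ is \emph{convex} if it contains every integer point of its convex hull. The \emph{fragmentation} of $\E$ is the least number of parts in a partition of $\ZZ^k$ into convex sets such that, on each part, each function $\pi\mapsto\xi^*_\pi(\x)$ is affine, constantly $-\infty$, or constantly $\infty$. In \cite{GSS14}, the term refers to a particular partition. We take the minimum, so that our lower bounds apply to all of them.

A \emph{region tree} is a binary decision tree whose inner nodes test integer inequalities $a\cdot\pi\ge b$. The inequalities follow a fixed order along all paths, and every leaf is reached by some $\pi\in\ZZ^k$. The tree represents the least solution if each leaf carries the appropriate affine functions or infinite values. It then has at least as many leaves as the fragmentation.

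We write $\|\cdot\|$ for the maximum norm. Constants hidden by $O_k$, $\Omega_k$ and $\Theta_k$ may depend on $k$. Running times are stated for fixed $k$, and constants hidden in their exponents are absolute.

\section{Bounding the Fragmentation}\label{s:upper}

We give each occurrence of a subexpression its own unknown, and call these unknowns \emph{nodes}. A node is a constant, a signed parameter, a copy of another node, or one operator applied to nodes.

A \emph{choice} selects one argument of each maximum and of each minimum. To \emph{unfold} a node under a choice, we repeatedly substitute right-hand sides. In doing so, we keep only the selected argument of a maximum or minimum, and only the right argument of a test. If the unfolding terminates and meets no infinite constant, it yields an affine function of $\pi$, which we call a \emph{form} of $\E$. The \emph{gain} $G$ and the \emph{offset} $C$ are the least positive integers which bound, in absolute value, the parameter coefficients and the constant terms of all forms, respectively.

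\begin{lemma}\label{l:forms}
For every setting $\pi$, there is a choice under which each node $\x$ with finite value $\xi^*_\pi(\x)$ unfolds to a form $\ell_\x$ with $\ell_\x(\pi)=\xi^*_\pi(\x)$.
\end{lemma}

\begin{proof}
All operators preserve suprema of ascending chains in $\ZzZ$. Hence $\xi^*_\pi$ is the limit of the simultaneous iteration of the equations from $-\infty$. For a node $\x$ with finite limit, let $\tau(\x)$ be the first step at which the limit is attained.

If $\x$ is a maximum, select an argument which has the value $\xi^*_\pi(\x)$ at step $\tau(\x)-1$. This argument cannot grow any further. If $\x$ is a minimum, select an argument with limit $\xi^*_\pi(\x)$. It must have reached this value at step $\tau(\x)-1$. Likewise, the arguments of a sum, multiple or copy, and the right argument of a test, have reached finite limits at step $\tau(\x)-1$. Thus $\tau$ decreases along the unfolding, and each substitution preserves the value at $\pi$.
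\end{proof}

Let $\mathcal C$ be the set of inequalities $\ell\ge\ell'$, where each of $\ell,\ell'$ is a form or $0$. A \emph{class} of a set of inequalities is a maximal non-empty set of settings which agree on all of them. Classes are convex.

\begin{lemma}\label{l:classes}
On each class of $\mathcal C$, each component of the least solution is given by one form or is one infinite constant.
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi'$ lie in the same class. Let $\rho$ be the vector of forms and infinite values which Lemma~\ref{l:forms} provides for $\pi$, and let $\rho'$ be the one for $\pi'$.

The assignment $\rho(\pi')$ is a solution for the setting $\pi'$. Indeed, the equations for constants, parameters, copies, sums and multiples hold identically. Those for maxima, minima and tests depend only on inequalities in $\mathcal C$. Therefore $\rho'(\pi')\le\rho(\pi')$. By symmetry, $\rho(\pi)\le\rho'(\pi)$, and this comparison carries over from $\pi$ to $\pi'$. Hence $\rho(\pi')=\rho'(\pi')=\xi^*_{\pi'}$.
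\end{proof}

We count classes by finding a small point in each of them. The argument is classical \cite{GaS78}. We include it because the precise exponent matters here.

\begin{lemma}\label{l:small}
Consider finitely many integer inequalities $a\cdot\pi\ge b$ with $\|a\|\le\alpha$ and $|b|\le\beta$, where $\alpha,\beta\ge1$. If they have a common solution in $\ZZ^k$, they have one of norm at most $2\,k!\,\alpha^{k-1}\beta$.
\end{lemma}

\begin{proof}
Let $\pi$ be an integer solution. Intersect the real solution set with a closed orthant containing $\pi$. The resulting polyhedron is pointed. By Cramer's rule, its vertices have norm at most $k!\,\alpha^{k-1}\beta$, and its extreme rays have integer generators of norm at most $(k-1)!\,\alpha^{k-1}$. By Carath\'eodory's theorem, $\pi=v+\sum_i\mu_ir_i$, where $v$ is a convex combination of vertices, $\mu_i\ge0$, and the sum involves at most $k$ such generators $r_i$. The point $\pi-\sum_i\lfloor\mu_i\rfloor r_i$ is as required.
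\end{proof}

The negation of $a\cdot\pi\ge b$ is $-a\cdot\pi\ge1-b$. Thus each class of $\mathcal C$ contains a point of norm $O_k(G^{k-1}C)$. Moreover, $h$ inequalities have at most $\sum_{i\le k}\binom hi\le(h+1)^k$ classes \cite[Lemma~1]{GSS14}. For a system of length $s$, there are $2^{O(s)}$ choices, and so $|\mathcal C|=2^{O(s)}$.

In a counter system of size $n$, a terminating unfolding follows a path without repeated nodes, and picks up constants and parameters on its way. For the sum in a test, there are two such paths. The absolute values of the $k+1$ coefficients of a form therefore add up to at most $2n$. In particular $G,C\le 2n$, and for $n\ge k$,
\[
|\mathcal C|+1\;\le\;2^{k+1}\binom{4n+k+1}{k+1}+1\;\le\;(30n/k)^{k+1}.
\]
Finally, we can test the inequalities of $\mathcal C$ in any order, skipping those which are already decided on the current region. This gives a region tree with one leaf per class. Altogether, we have shown:

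\begin{theorem}\label{t:upper}
The least solution of a system with $k$ parameters, length $s$, gain $G$ and offset $C$ is represented by a region tree whose number of leaves is both $O_k(G^{k(k-1)}C^k)$ and $2^{O(ks)}$. For a counter system of size $n\ge k$, this number is $O_k(n^{k^2})$ and at most $(30n/k)^{k(k+1)}$. \qed
\end{theorem}

\section{Parametric Strategy Iteration on Counter Systems}\label{s:psi}

Theorem~\ref{t:upper} concerns the final result. We now check that, on counter systems, the intermediate results of PSI obey the same bound.

PSI expects each right-hand side to be a maximum of $\vee$-free alternatives, the first of which is a constant. Seen from one setting $\pi$, it works as follows. A \emph{strategy} selects one alternative per unknown, and the initial strategy $\sigma_0$ selects the constants. Let $F_i$ be the map given by the alternatives which $\sigma_i$ selects. Round $i$ sets all unknowns to $\infty$ and performs as many round-robin sweeps for $F_i$ as there are unknowns. Values never increase during these sweeps, and they end in the greatest fixpoint $\xi_i$ of $F_i$ \cite{GS08,GSS14}. Then $\sigma_{i+1}$ switches to a best alternative wherever this is strictly better under $\xi_i$. If there is no switch, then $\xi_i=\xi^*_\pi$ \cite[Theorem~1]{GSS14}. We thus have
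\begin{equation}\label{eq:improve}
\xi_i\le F_{i+1}(\xi_i)\le\xi_{i+1},
\end{equation}
and the first inequality is strict at each switched unknown. PSI carries out these steps on affine functions. A minimum or a test splits the current region if necessary, and passes on the function of the appropriate argument.

\begin{theorem}\label{t:psi}
Fix $k$, and consider PSI on a counter system of size $n$, where emptiness of regions is decided over $\ZZ^k$. For every order on the inequalities, all region trees which occur have $O_k(n^{k^2})$ leaves. The algorithm can be implemented to run in time $n^{k^2+O(k)}$.
\end{theorem}

\begin{proof}
Fix $\pi$. Consider an occurrence of $\y$ in the alternative which $\sigma_i$ selects for $\x$, outside of all left arguments of tests. Suppose that the constants and parameters added on the way from this occurrence to the root have a finite sum $w$. We then say that $\sigma_i$ has an \emph{arc} from $\x$ to $\y$ of weight $w$. Since alternatives are $\vee$-free, $F_i(\xi)(\x)\le\xi(\y)+w$ for all $\xi$.

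We claim that a cycle of $\sigma_i$ has positive weight if $\xi_i<\infty$ at one of its unknowns. The strategy $\sigma_0$ has no arcs. Consider such a cycle of $\sigma_{i+1}$. By (\ref{eq:improve}), also $\xi_i<\infty$ at one of its unknowns. If none of its unknowns was switched, the claim follows by induction. Otherwise, $\xi_i(\x)\le\xi_i(\y)+w$ holds for each of its arcs, and strictly for one. The strict inequality shows that $\xi_i>-\infty$ somewhere on the cycle. Both finite bounds propagate around the cycle, so $\xi_i$ is finite on it. Adding up the inequalities proves the claim.

Now trace a finite value assigned in round $i$ back through the earlier assignments of this round from which its affine function was built. The trace follows arcs of $\sigma_i$. If it met an unknown twice, it would contain a cycle of positive weight. The later value of an unknown would then exceed an earlier one, which is impossible. So the trace uses each equation at most once, and the affine function has coefficients of absolute value at most $n$.

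Every region contains some $\pi$, so this holds for all functions stored for unknowns. Hence all inequalities generated by PSI belong to a set $\mathcal D$ which consists of all inequalities with coefficients bounded by a suitable constant times $n$. By Lemma~\ref{l:small}, every class of $\mathcal D$ meets a box with $O_k(n^{k^2})$ points. This bounds the number of leaves.

For each $\pi$, an unknown can take only $O_k(n^{k+1})$ values. By (\ref{eq:improve}), there are $O_k(n^{k+2})$ rounds, each with $O(n^2)$ operations on trees. To perform an operation, run through the $O_k(n^{k+1})$ inequalities of $\mathcal D$ in order, and split a region whenever it has points of the box on both sides. Then label each leaf by looking up one of its points in the argument trees. This takes time $n^{k^2+O(k)}$.
\end{proof}

\section{Decoding the Parameters}\label{s:decode}

The count in Section~\ref{s:upper} looks wasteful, since it allows a separate region for each point of a box of side about $n^k$. In this section, we construct one counter system of size $O_k(n)$ which does need separate regions for a constant fraction of these points.

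It is convenient to describe the system as a \emph{straight-line program}. Such a program has Boolean variables and one integer register $r$. Its instructions are Boolean gates and
\[
r:=0,\qquad b:=(r\ge0),\qquad {\bf if}\;b\;{\bf then}\;r:=r+e,
\]
where $e$ is an integer or a signed parameter. Its size is the number of instructions plus the sum of the absolute values of its integer constants.

A straight-line program translates into an acyclic counter system of proportional size, with fresh unknowns for the result of each instruction. A bit is represented by unknowns ${\bf b},\bar{\bf b}$, with values $(0,-\infty)$ for true and $(-\infty,0)$ for false. Gates are realized by $\vee$, $\wedge$ and swapping. The register is represented by unknowns ${\bf r},\bar{\bf r}$ with values $r,-r$. The sign test and the conditional addition become
\begin{align*}
{\bf b}&={\bf r}\,;0, &
{\bf r}'&=({\bf b}\,;({\bf r}+e))\vee(\bar{\bf b}\,;{\bf r}),\\
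\bar{\bf b}&=(\bar{\bf r}-1)\,;0, &
\bar{\bf r}'&=({\bf b}\,;(\bar{\bf r}-e))\vee(\bar{\bf b}\,;\bar{\bf r}).
\end{align*}
An unfolding passes each instruction at most once. Hence the gain is bounded by the number of instructions which add a parameter, and the offset by the sum of the absolute values of the constants, both up to an additive $1$.

Fix powers of two $m=2^T$ and $W\ge m$, and let
\[
P=m^{k-1}W,\qquad B=\{P,\ldots,2P-1\}^k .
\]
We want to determine $\pi\in B$ with $O_k(m)$ additions of parameters and with constants of total magnitude $O_k(W)$. For $k\ge2$ and large $m$, such a program cannot even build a constant as large as a parameter. It must first combine the parameters so that they almost cancel, as in Example~\ref{e:intro}.

A \emph{frame} is a tuple of $k$ linearly independent vectors $a_1,\ldots,a_k\in\ZZ^k$. Its \emph{height} is $\max_i\|a_i\|$, and its \emph{residual} at $\pi$ is $\max_i|a_i\cdot\pi|$. Let $R_t(\pi)$ be the least residual of a frame of height at most $2^t$. A frame of this height which attains $R_t(\pi)$ is called \emph{$t$-optimal}. We set
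\[
\Lambda_t=8k\,(12k)^k\,(T-t+1)^2 ,
\]
and call $\pi\in B$ \emph{typical} if
\begin{equation}\label{eq:typical}
R_t(\pi)\;\le\;\Lambda_t^k\,P\,/\,2^{t(k-1)}\qquad\text{for all } 0\le t\le T .
\end{equation}
The tolerance $\Lambda_t$ is generous at small heights, where tests are cheap, and constant at the largest height. This is what saves us from logarithmic losses.

We use Minkowski's second theorem \cite{Cas59}. Let $K\subseteq\mathbb R^k$ be a compact convex body which is symmetric about $0$. Let $\lambda_i$ be the least $\lambda$ such that $\lambda K$ contains $i$ linearly independent integer vectors. Then $\lambda_1\cdots\lambda_k\,\mathrm{vol}(K)\le2^k$.

\begin{lemma}\label{l:typical}
At least half of the points of $B$ are typical.
\end{lemma}

\begin{proof}
Choose $\pi\in B$ uniformly at random, fix $t$, and let
\[
\Lambda=\Lambda_t,\qquad \eta=(4k)^k/\Lambda,\qquad H=2^t/\Lambda,\qquad R=\eta P/H^{k-1}.
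\]
The unit vectors form a frame with residual less than $2P$. If $k=1$ or $H<1$, this already gives the inequality in (\ref{eq:typical}). So assume $k\ge2$ and $H\ge1$, and let
\[
K=\{a\in\mathbb R^k\;:\;\|a\|\le H,\ |a\cdot\pi|\le R\}.
\]

We first show that $K$ is unlikely to contain a non-zero integer vector. There are at most $2k(3h)^{k-1}$ integer vectors $a$ of norm $h\ge1$. For each of them, pick $j$ with $|a_j|=h$. Given the other coordinates of $\pi$, at most $2R/h+1$ values of $\pi_j$ satisfy $|a\cdot\pi|\le R$. Since $P\ge m^k$, we have $H^k/P\le1/\Lambda\le\eta$. The probability in question is therefore at most
\[
\sum_{1\le h\le H}2k(3h)^{k-1}\,\frac{2R/h+1}{P}
\;\le\;2k\,3^{k-1}\Bigl(\frac{2H^{k-1}R}{P}+\frac{H^k}{P}\Bigr)
\;\le\;2k\,3^k\eta .
\]
The last expression equals $1/(4(T-t+1)^2)$. These bounds add up to less than $1/2$ over all $t$.

Now assume that $K$ contains no non-zero integer vector, so that all $\lambda_i$ are at least $1$. Consider the real vectors $a$ with $|a_j|\le H/(4k)$ for $j\ge2$ and $|a\cdot\pi|\le R/2$. Since $R\le HP$, they satisfy
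\[
|a_1|\le\frac{R/2+(k-1)\cdot2P\cdot H/(4k)}{P}\le H ,
\]
and thus lie in $K$. Consequently,
\[
\mathrm{vol}(K)\ge\Bigl(\frac H{2k}\Bigr)^{k-1}\frac R{2P}=\frac{\eta}{2(2k)^{k-1}} .
\]
Minkowski's theorem yields $\lambda_k\le4^kk^{k-1}/\eta\le\Lambda$. Hence $\Lambda K$ contains a frame. Its height is at most $\Lambda H=2^t$, and its residual is at most $\Lambda R=\eta\Lambda^kP/2^{t(k-1)}$. As $\eta\le1$, the inequality in (\ref{eq:typical}) holds for $t$.
\end{proof}

The existence of good frames is not enough, since the program cannot afford to search through all vectors of height $2^t$. The key observation is that the next frame has small coordinates with respect to the current one. Let $D_t=k!\,2^{k-1}\Lambda_t^k$.

\begin{lemma}\label{l:step}
Let $\pi$ be typical, $t<T$, and let $(a_1,\ldots,a_k)$ be $t$-optimal. Then each vector $a$ of a $(t+1)$-optimal frame can be written as $a=(u_1a_1+\cdots+u_ka_k)/q$ with integers $1\le q\le D_t$ and $|u_i|\le D_t$.
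\end{lemma}

\begin{proof}
Since $R_{t+1}(\pi)\le R_t(\pi)$, each of the vectors $a,a_1,\ldots,a_k$ has norm at most $2^{t+1}$, and its product with $\pi$ is at most $R_t(\pi)$ in absolute value. Let $Z$ be a matrix whose rows are $k$ of these vectors. Replacing the first column of $Z$ with $Z\pi$ multiplies the determinant by $\pi_1\ge P$. Therefore, by (\ref{eq:typical}),
\[
|\det Z|\;\le\;k!\,2^{(t+1)(k-1)}R_t(\pi)/P\;\le\;D_t .
\]
By Cramer's rule, $q$ and the $u_i$ can be taken to be such determinants, up to sign.
\end{proof}

\begin{theorem}\label{t:decode}
There is a straight-line program of size $O_k(W)$, in which $O_k(m)$ instructions add a parameter, which computes a bit ${\sf ok}$ and a string of output bits with the following properties.
\begin{enumerate}
\item For every $\pi\in\ZZ^k$, if ${\sf ok}$ is true, then $\pi\in B$ and the output is the binary representation of $\pi$.
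\item The bit ${\sf ok}$ is true for at least half of the points of $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Vectors are stored in binary in Boolean variables. For a stored vector $d$ with $\|d\|\le2^t$, the product $d\cdot\pi$ can be put into the register with $O_k(2^t)$ instructions. For each coordinate $j$, bit position $i\le t$ and sign, we use $2^i$ conditional additions of $\pm\p_j$.

The program computes frames $A_0,\ldots,A_T$, each from a list of \emph{candidates}. The candidates for $A_0$ are the vectors in $\{-1,0,1\}^k$. Given $A_t=(a_1,\ldots,a_k)$, the list for $A_{t+1}$ has one entry for each tuple of integers $1\le q\le D_t$ and $|u_1|,\ldots,|u_k|\le D_t$. The entry is $(\sum_iu_ia_i)/q$ if this is an integer vector of norm at most $2^{t+1}$, and the zero vector otherwise.

For each ordered pair $a,a'$ of candidates, the program tests $(a-a')\cdot\pi\ge0$. The list is closed under negation, so the answers determine the order of the numbers $|a\cdot\pi|$. A Boolean circuit then selects, among the linearly independent $k$-tuples of candidates, one with least residual.

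The vectors of $A_t$ are among the candidates for $A_{t+1}$. Hence, for \emph{every} $\pi$, each $A_t$ is a frame of height at most $2^t$. If $\pi$ is typical, then $A_t$ is $t$-optimal, by induction and Lemma~\ref{l:step}.

It remains to read off $\pi$. Let $2^L$ be the least power of two greater than $\Lambda_T^kW$. Since $\Lambda_T$ depends only on $k$, we have $2^L=O_k(W)$. For each vector $a$ of $A_T$, the program puts $a\cdot\pi+2^L$ into the register. For $i=L,\ldots,0$, it subtracts $2^i$, sets $b_i:=(r\ge0)$, and adds $2^i$ back if $b_i$ is false. Then it checks whether $r=0$. If so, then $a\cdot\pi=\sum_ib_i2^i-2^L$. The check succeeds whenever $|a\cdot\pi|<2^L$, and by (\ref{eq:typical}) this is the case for typical $\pi$.

If all $k$ checks succeed, the program knows $k$ independent linear equations for $\pi$. A Boolean circuit solves them by Cramer's rule. The bit ${\sf ok}$ states that all checks succeeded and the solution lies in $B$. Together with Lemma~\ref{l:typical}, this proves both properties.

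The list for $A_{t+1}$ has $O_k(D_t^{k+1})$ entries, and $D_t=O_k((T-t+1)^{2k})$. The comparisons therefore take
\[
O_k\Bigl(\sum_{t=0}^{T}2^t\,(T-t+1)^{4k(k+1)}\Bigr)=O_k(2^T)=O_k(m)
\]
instructions in total. The last phase adds parameters $O_k(m)$ times, and its constants have total magnitude $O_k(W)$. The Boolean circuits have size polynomial in $1+\log W$ for fixed $k$, which is again $O_k(W)$.
\end{proof}

Once the bits of $\pi$ are available, it is easy to force many regions.

\begin{lemma}\label{l:isolated}
Let $V\subseteq\ZZ^k$ be convex, let $\x$ be an unknown, and let $S$ be the set of all $\pi\in V$ for which $\xi^*_\pi(\x)$ is finite. If all points of $S$ are congruent modulo $2$, then the fragmentation is at least $|S|$.
\end{lemma}

\begin{proof}
Suppose that one part contains distinct points $\pi,\pi'\in S$. Then $\x$ is finite on this part. Let $d$ be $\pi'-\pi$ divided by the greatest common divisor of its entries. By convexity, $\pi+d$ lies in the part and in $V$, and hence in $S$. But $d$ has an odd entry.
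\end{proof}

Some residue class modulo $2$ contains at least $P^k/2^{k+1}$ points for which ${\sf ok}$ is true. Extend the program by a bit which states that ${\sf ok}$ is true and the output lies in this class. Apply Lemma~\ref{l:isolated} to the unknown of this bit, with $V=\ZZ^k$. We obtain an acyclic counter system with gain $O_k(m)$, with offset and size $O_k(W)$, and with fragmentation $\Omega_k(m^{k(k-1)}W^k)$. We may choose $m$ and $W$ proportional to given bounds $G$ and $C$, with the same factor, or both proportional to $n$. With Theorem~\ref{t:upper}, we arrive at our main result:

\begin{theorem}\label{t:main}
Fix $k\ge1$.
\begin{enumerate}
\item The largest fragmentation of a counter system of size at most $n$ with $k$ parameters is $\Theta_k(n^{k^2})$.
\item If $G$ is sufficiently large in terms of $k$ and $C\ge G$, then the largest fragmentation of a system with $k$ parameters, gain at most $G$ and offset at most $C$ is $\Theta_k(G^{k(k-1)}C^k)$.
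\end{enumerate}
Both lower bounds are attained by a single unknown of an acyclic system. \qed
\end{theorem}

\section{Many Parameters}\label{s:many}

An acyclic system of length $s$ has fragmentation at most $2^s$, however many parameters it has, because its evaluation decides at most one inequality per operator. Theorem~\ref{t:upper} allows for $2^{O(ks)}$ regions. We show that recursion does produce the extra factor $k$ in the exponent. The idea is to take the folding chain from Barth's example \cite[Example~4]{GSS14} and to feed the parameters into it one after the other. A growing common summand makes this reuse monotonic.

Let $\kappa,L\ge1$ and $M=2^L$. Consider the following equations, where $1\le j\le\kappa$ and $0\le i<L$:
\begin{align*}
{\bf o}_0&=0, & {\bf o}_j&={\bf o}_{j-1}+M,\\
{\bf u}_L&=\textstyle\bigvee_j\;({\bf g}_j\,;({\bf o}_j+\p_j)), &
{\bf v}_L&=\textstyle\bigvee_j\;({\bf g}_j\,;({\bf o}_j-\p_j)),\\
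{\bf u}_i&=({\bf u}_{i+1}\vee{\bf v}_{i+1})-2^i, &
{\bf v}_i&=({\bf u}_{i+1}\wedge{\bf v}_{i+1})+2^i,\\
{\bf w}_0&={\bf u}_0\vee{\bf v}_0, & {\bf w}_j&={\bf w}_{j-1}-M,\\
{\bf g}_1&=0, & {\bf g}_{j+1}&=({\bf w}_j-1)\,;0 .
\end{align*}

\begin{lemma}\label{l:loop}
For $\pi\in\{0,\ldots,M\}^\kappa$, the least solution has ${\bf g}_{\kappa+1}=0$ if all $\pi_j$ are even, and ${\bf g}_{\kappa+1}=-\infty$ otherwise.
\end{lemma}

\begin{proof}
Every cycle passes through some ${\bf g}_j$. We thus obtain the least solution by iterating from $-\infty$ on these unknowns, evaluating all others in between. The first step sets ${\bf g}_1$ to $0$.

Suppose that exactly ${\bf g}_1,\ldots,{\bf g}_j$ are $0$, where $j\le\kappa$. Let $z_L=\pi_j$ and $z_i=|z_{i+1}|-2^i$. The $j$th alternative is maximal for both ${\bf u}_L$ and ${\bf v}_L$. By induction, ${\bf u}_i=jM+z_i$, ${\bf v}_i=jM-z_i$ and $|z_i|\le2^i$. Moreover, $z_0\equiv\pi_j+1\pmod2$. So $|z_0|$ is $1$ if $\pi_j$ is even, and $0$ otherwise. Since ${\bf w}_h=(j-h)M+|z_0|$, the next step sets ${\bf g}_{j+1}$ to $0$ if $\pi_j$ is even, and changes no other ${\bf g}_h$. If $\pi_j$ is odd, it changes nothing.
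\end{proof}

By Lemma~\ref{l:isolated}, this system has fragmentation at least $2^{(L-1)\kappa}$. It remains to supply its large constants cheaply.

\begin{theorem}\label{t:many}
There is a constant $c_0$ such that the following holds for all $k\ge1$ and $n\ge c_0k$. The largest fragmentation of a system of size at most $n$ with $k$ parameters is $2^{\Theta(kn)}$. For counter systems, it is $(n/k)^{\Theta(k^2)}$. The hidden constants are absolute.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem~\ref{t:upper}. In a general system, the constants $\pm2^i$ can be obtained from $\pm1$ by equations ${\bf c}_{i+1}={\bf c}_i+{\bf c}_i$. The size then is $O(L+\kappa)$, and we take $\kappa=k$ and $L=\Theta(n)$.

For counter systems, Theorem~\ref{t:main} covers $k\le2$. For $k\ge3$, let $\kappa=\lfloor(k-1)/2\rfloor$ and $L=d\kappa$, and use $\kappa+1$ further parameters ${\bf q}_0,\ldots,{\bf q}_\kappa$. Replace $M$ with ${\bf q}_\kappa$. For $0\le h<\kappa$ and $0\le i<d$, replace an addition of $\pm2^{dh+i}$ with $2^i$ additions of $\pm{\bf q}_h$. The result is a counter system of size $O(\kappa2^d)$. Choose $d$ maximal such that the size is at most $n$. If $c_0$ is large enough, then $2^d\ge\sqrt{n/k}\ge4$.

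Let $V$ be the set of settings with $0\le\p_j\le2^L$ for $j\le\kappa$, with ${\bf q}_h=2^{dh}$, and with the remaining parameter, if any, equal to $0$. Lemmas~\ref{l:loop} and~\ref{l:isolated} yield a fragmentation of at least $2^{(d\kappa-1)\kappa}\ge(n/k)^{\kappa^2/4}$.
\end{proof}

\section{Parametric Program Analysis}\label{s:analysis}

A \emph{counter program} is a control-flow graph whose edges carry assignments $x:=e$ or $x:=\pm y+e$, or guards $x\le e$, $x\ge e$ or $x\le y+e$. Again, $e$ is an integer or a signed parameter. Its size $n$ is the number of edges plus the sum of the absolute values of the constants.

Interval analysis uses unknowns $\x_u^+$ and $\x_u^-$ for the upper and the negated lower bound of $x$ at program point $u$ \cite{GS07,GS08,GSS14}. An edge from $u$ to $v$ contributes one alternative to each unknown at $v$. For $x:=y+e$, the alternatives for $\x_v^\pm$ are $\y_u^\pm\pm e$. For $x\le y+e$, the alternatives for $\x_v^+$ and $\y_v^-$ are $\x_u^+\wedge(\y_u^++e)$ and $\y_u^-\wedge(\x_u^-+e)$, and all alternatives of the edge are guarded by a test of $\x_u^-+(\y_u^++e)$. The other bounds are copied, and the other statements are treated similarly.

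The result is a counter system. Outside of left arguments of tests, the term $e$ of an edge occurs at most twice. Hence gain and offset are $O(n)$, regardless of the number of program variables, and Theorem~\ref{t:upper} applies.

Conversely, a straight-line program can be written as a deterministic loop-free counter program of proportional size which first initializes its variables. For each $\pi$, interval analysis is exact on such a program, since from then on all intervals are singletons or empty. We append a guard which requires the bit used for Theorem~\ref{t:main} to be true, and apply Lemma~\ref{l:isolated} at the exit. We obtain:

\begin{theorem}\label{t:programs}
For fixed $k$, the interval analysis of counter programs of size at most $n$ with $k$ parameters has worst-case fragmentation $\Theta_k(n^{k^2})$. \qed
\end{theorem}

The quadratic exponent is due to parameters which serve as increments. If parameters occur only in statements $x:=e$, $x\le e$ and $x\ge e$, then the gain is at most $2$, and Theorem~\ref{t:upper} gives $O_k(n^k)$ regions.

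One may hope to avoid the exponent $k^2$ by a better data structure, by answering only specific questions, or by an algorithm which is fast when the result is simple. We therefore consider two decision problems for a given system and unknown $\x$:
\begin{itemize}
\item \emph{Boundedness:} is there a setting $\pi$ with $\xi^*_\pi(\x)<\infty$?
\item \emph{Sensitivity:} is there a setting $\pi$ with $\xi^*_\pi(\x)\ne\xi^*_{\pi+(1,0,\ldots,0)}(\x)$?
\end{itemize}
The randomized Strong Exponential Time Hypothesis (SETH, see \cite{IP01}) states that for each $\delta>0$ there is a $q$ such that no bounded-error randomized algorithm decides satisfiability of $q$-CNF formulas with $N$ variables in time $O(2^{(1-\delta)N})$.

For the upper bound, we use known results on energy games. An \emph{energy game} is a finite graph without sinks, with integer edge costs, in which each vertex $v$ is marked with $\mathrm{opt}_v\in\{\min,\max\}$. Its minimum credits are the least solution over $\mathbb N\cup\{\infty\}$ of the equations \cite{BCD11}
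\[
f(v)=\max\bigl(0,\ \mathrm{opt}_v\{f(v')+\mathrm{cost}(v,v') : (v,v')\text{ is an edge}\}\bigr).
\]
The question whether $f(v)\le t$ reduces in polynomial time to solving a mean-payoff game \cite{BFL08}. Mean-payoff games with binary weights can be solved in polynomial time \cite[Theorem~1]{Com26}.

\begin{theorem}\label{t:seth}
Fix $k\ge1$, and consider counter systems of size $n$ with $k$ parameters.
\begin{enumerate}
\item Boundedness and sensitivity can be decided in time $n^{k^2+O(1)}$.
\item Under randomized SETH, neither can be decided in time $O(n^{k^2-\varepsilon})$ for any $\varepsilon>0$.
\item Under randomized SETH, there is no $\varepsilon>0$ and no function $g$ such that a region tree for the least solution can be computed in time $g(\Phi)\cdot n^{k^2-\varepsilon}$, where $\Phi$ is the fragmentation.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider all inequalities whose coefficients are at most $8n$ in absolute value. They include those of $\mathcal C$, their shifts by $(1,0,\ldots,0)$, and the comparisons between a form and a shifted form. By Lemma~\ref{l:classes}, each of the two conditions on $\pi$ is constant on their classes. By Lemma~\ref{l:small}, it thus suffices to solve the system for $O_k(n^{k^2})$ settings with $O_k(\log n)$ bits each. We show that one setting takes polynomial time.

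Start with all tests disabled, i.e., replaced with $-\infty$. Solve the resulting system, and evaluate the sums in the tests afterwards. Enable each test whose left argument is non-negative, i.e., replace it with its right argument, and repeat. The solutions increase and stay below $\xi^*_\pi$. After at most $n+1$ passes no further test is enabled, and $\xi^*_\pi$ has been reached.

In a system without tests, the nodes with value $-\infty$ are found by Boolean propagation and removed. A remaining node $e+\infty$ becomes the constant $\infty$. Let $U$ be the sum of the absolute values of all occurrences of finite constants, including the substituted parameters. By Lemma~\ref{l:forms}, the remaining values lie in $[-U,U]\cup\{\infty\}$. Taking the maximum with $-U$ at each node therefore does not change the least solution. After a shift by $U$, the equations are those of an energy game. Here, a finite constant $a$ becomes an edge of cost $a+U$ to a loop of cost $0$, and $\infty$ becomes a loop of cost $1$. The credits are found by binary search.

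(2) Let $\varphi$ be a $q$-CNF formula. By padding, we may assume that it has $N=k^2T$ variables. Apply Theorem~\ref{t:decode} with $m=W=2^T$, so that $P=2^{kT}$. The $kT$ low-order bits of the $k$ coordinates define a bijection $\beta:B\to\{0,1\}^N$. Choose $z\in\{0,1\}^N$ uniformly at random, and extend the program so that it computes
\[
b\;=\;{\sf ok}\ \text{ and }\ \varphi(\beta(\pi)\oplus z).
\]
If $\varphi$ is unsatisfiable, then $b$ is false for all $\pi$. If $\alpha$ satisfies $\varphi$, then $\beta^{-1}(\alpha\oplus z)$ is uniformly distributed in $B$. So, with probability at least $1/2$, the bit $b$ is true for some $\pi$.

Translate the program into a counter system, and add the alternative $\bar{\bf b}\,;\infty$ to every right-hand side. For fixed $q$, the size is $n=O(2^T)$. If $b$ is true at $\pi$, the least solution is unchanged, and ${\bf b}=0$. If $b$ is false, then $\bar{\bf b}\ge0$, and \emph{all} unknowns become $\infty$. Moreover, $b$ is false outside of the finite set $B$. Hence both problems have a positive answer for the unknown ${\bf b}$ exactly if $b$ is true for some $\pi$.

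An algorithm with running time $O(n^{k^2-\varepsilon})$, repeated for a few independent $z$, thus decides $q$-SAT with bounded error in time $O(2^{(1-\delta)N})$. Here $\delta>0$ does not depend on $q$, provided that $k\ge2$, since then also the construction takes only time $2^{N/4}N^{O(1)}$. For $k=1$, the claim holds unconditionally, because the answer can depend on any one of $\Omega(n)$ input symbols.

(3) The case $k=1$ holds for the same reason. For $k\ge2$, the system from (2) has fragmentation $1$ if $b$ is never true. Run the supposed algorithm for $g(1)\cdot n^{k^2-\varepsilon}$ steps. If it does not stop, then $b$ is true for some $\pi$. Otherwise, the leaves of its output tell whether this is the case.
\end{proof}

Only part (1) relies on \cite{Com26}. Without it, Theorem~\ref{t:psi} gives the time bound $n^{k^2+O(k)}$.

\section{Related Work}\label{s:related}

Strategy iteration for integer equations is due to Gawlitza and Seidl \cite{GS07,GS08}, and has recently been revisited by Monniaux and Seidl \cite{MS26}. Monniaux \cite{Mon09} computes parametric invariants by quantifier elimination over the reals. The closest work to ours is \cite{GSS14}, from which we take the equation systems, the region trees, the notion of fragmentation and the algorithm PSI. Theorem~2 of that paper bounds the fragmentation by an exponential in the number of strategies, for which only an exponential bound is given. Our Theorem~\ref{t:upper} replaces this with a single exponential. We are not aware of earlier matching bounds in terms of the number of parameters.

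The number of regions of parametric linear and integer programs has been studied since the work of Carstensen \cite{Car83}. Recent bounds in terms of the magnitude of the data are given in \cite{PLP26}. They exploit that regions correspond to vertices of a polytope, and their exponents are linear in the number of parameters. Theorem~\ref{t:main} shows that no bound of that kind holds for integer equations.

Our upper bounds rely on the classical small-solution argument for integer inequalities \cite{GaS78}. Quadratic exponents are familiar from counting problems about lattice points. For instance, B\'ar\'any, Harcos, Pach and Tardos \cite{BHPT01} show that the integer points in a $k$-dimensional ball of radius $r$ span $\Theta_k(r^{k(k-1)})$ hyperplanes through the origin. Such counts concern the family of all small integer vectors. The point of Theorem~\ref{t:decode} is that one program of linear size already has, up to a constant factor, the resolution of the whole family of small inequalities.

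Following short lattice vectors through a sequence of scales is the idea behind Lagarias' geodesic continued fractions \cite{Lag94}, and is related to algorithms for integer relations \cite{HJLS89}. Those algorithms perform general arithmetic on their inputs. Kane, Lovett and Moran \cite{KLM19} locate points among hyperplanes with small coefficients by comparing linear forms, as we do. They bound the number of queries. In our setting, a query costs as much as the magnitude of its coefficients, and the circuit which chooses the queries is charged as well.

\section{Conclusion}\label{s:conc}

For a fixed number $k$ of parameters, the exact interval analysis of a counter program of size $n$, with constants in unary, needs $\Theta(n^{k^2})$ regions in the worst case. Parametric strategy iteration stays within this bound when it decides emptiness over the integers. Under randomized SETH, the exponent $k^2$ cannot be avoided by any other algorithm or data structure, even for a single sensitivity question. For general integer equations with $n\ge c_0k$, the worst case is $2^{\Theta(kn)}$, and the factor $k$ in the exponent is caused by recursion.

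The constants in Theorem~\ref{t:decode} grow quickly with $k$, and our results say nothing about the programs met in practice beyond the upper bounds. The decoder makes essential use of tests. It would be interesting to know the exact exponent for counter systems which have neither tests nor recursion.

\end{document}
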